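# Sub-optimality Bounds for Distributionally Robust Assortment Optimization via Convexity

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the finite-sample guarantees of Zhang, Han and Zhou (2026) for distributionally robust assortment optimization (DRAO) in the contextual multinomial logit (MNL) model. Their bounds for total variation (TV), Kullback–Leibler (KL) and chi-square ($\chi^2$) ambiguity sets are proved separately, through three dual representations. We derive all three from one elementary fact: worst-case revenue is convex in the nominal choice distribution. The argument consists of two mixture identities, uses no duality, and applies to every $f$-divergence. It also removes the second-order term for TV, the small-gap condition for KL, and the square root and radius-dependent prefactor for $\chi^2$. For completeness, we prove the confidence bound that the original analysis imports.

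## 1. Introduction

In assortment optimization, a seller decides which of $N$ products to display, subject to a limit of $K$. Customer choice is commonly described by an MNL model fitted to past sales. Since future customers may behave differently, DRAO scores an assortment by its lowest expected revenue over a divergence ball around the nominal choice distribution.

Zhang et al. (2026) study this problem with linear utilities and offline data. Their learner replaces each attraction value by a lower confidence bound (LCB) and maximizes the resulting robust revenue. Their main result, Theorems 4.5–4.7, bounds its sub-optimality under TV, KL and $\chi^2$ ambiguity.

To our knowledge, theirs is the only earlier proof of this result. Besides an imported confidence bound, it uses eight lemmas: three duality formulas, three revenue-threshold lemmas, a second-order expansion of the choice probabilities, and a two-regime estimate for the KL dual. We replace all eight by one convexity lemma. Table 1 compares the resulting bounds.

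### 1.1. Our Contributions

**One Proof for All Divergences.** Raising the attractions mixes new mass into the choice distribution. By convexity, the robust revenue increases by at most the weight of that mass. A second mixture, due to Xi et al. (2021), shows that raising the attractions cannot hurt an optimal assortment. These two facts give the guarantee. A three-line supplement recovers the $1/\delta$ decay of the KL bound. Appendix A contains the whole argument.

**A Self-Contained Confidence Bound.** Zhang et al. (2026) quote their statistical input from Han et al. (2025a). A reader who grants the same input needs only Appendix A. Appendix B proves it with the quoted constants, allowing features to change between rounds.

| Distance | Zhang et al. (2026, Appendix C) | This work |
|---|---|---|
| TV | $A+6\bar\xi^2$ | $A$ |
| KL | $e\min\{\frac1{\log(3/2)},\frac1\delta\}A$, if $\max_{i\in[N]}2\xi_i\le1$ | $\min\{1,\frac1\delta\}A$ |
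| $\chi^2$ | $\frac{1+\delta}{\sqrt{1+\delta}-1}\sqrt{2A+12\bar\xi^2}$ | $\min\{A,1\}$ |
| Any $f$-divergence | – | $\min\{A,1\}$ |

*Table 1.* Sub-optimality bounds with explicit constants. Here $\delta$ is the radius, $\xi_i$ is the confidence width in (1), $A=A_D$ is the weighted width in (4), and $\bar\xi=\max_{i\in S_D^\star}\xi_i$.

### 1.2. Related Works

**Data-Driven Assortment Optimization.** Pessimistic offline assortment learning was developed by Dong et al. (2023) and Han et al. (2025a;b). Lu et al. (2026) treat KL ambiguity without features, and the KL analysis of Zhang et al. (2026) builds on their lemmas. We keep the two-term error decomposition used by Zhang et al. (2026) and change how each term is bounded.

**Monotonicity and Risk Criteria.** Agrawal et al. (2019, Lemma A.3) prove that the expected revenue of an optimal assortment does not fall when attractions rise. The work closest to ours in method is Xi et al. (2021), who extend this to quasiconvex risk criteria in online MNL bandits. The mixture we use for Term (II) is the one in the proof of their Monotone Maximum lemma. They separately assume a one-sided Lipschitz condition and verify it criterion by criterion. Our observation is that robust revenue is convex, and that convexity and boundedness already imply such a condition, with constant one. Convexity also allows ties between maximizers to be broken arbitrarily.

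**Confidence Bounds.** Fixed-design bounds under a burn-in condition appear in Jun et al. (2021) for logistic models and in Han et al. (2025a) for MNL. Lee & Oh (2026) prove a version for finitely many directions with different constants. Appendix B follows the standard strategy of comparing the estimator with one Newton step in a region where the Hessian is stable (see Bach, 2010).

**Notations.** We write $[N]=\{1,\dots,N\}$, $S_+=S\cup\{0\}$ and $\|\boldsymbol x\|_{\boldsymbol M}=(\boldsymbol x^\top\boldsymbol M\boldsymbol x)^{1/2}$. An unmarked norm is Euclidean. The set $\Delta(S_+)$ consists of the probability vectors on $\{0,\dots,N\}$ supported in $S_+$. The vector $\boldsymbol v_S$ agrees with $\boldsymbol v$ on $S_+$ and vanishes elsewhere.

## 2. Preliminary

### 2.1. Problem Formulation

**MNL Choice Model.** There are $N\ge2$ items (with a single item, offering it is always optimal). Item $i$ has revenue $r_i\in[0,1]$ and attraction $v_i\ge0$. The no-purchase option has $r_0=0$ and $v_0=1$. An assortment in $\mathcal S_K=\{S\subseteq[N]:|S|\le K\}$ induces the choice distribution
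$$p(\cdot|S,\boldsymbol v)=\boldsymbol v_S/\|\boldsymbol v_S\|_1 .$$

**Distributionally Robust Assortment Optimization.** Let $f:[0,\infty)\to\mathbb R$ be continuous and convex with $f(1)=0$, and put
$$D(q,p)=\sum_i p(i)\,f\big(q(i)/p(i)\big).$$
A summand with $p(i)=0$ means $q(i)\lim_{s\to\infty}f(s)/s$, where $0\cdot\infty=0$. TV, KL and $\chi^2$ correspond to $f(s)=|s-1|/2$, $s\log s$ and $(s-1)^2$.

Clearly $D(p,p)=0$. Each summand is the closed perspective of $f$, so $D$ is lower semicontinuous and jointly convex in $(q,p)$ (see Boyd & Vandenberghe, 2004, §3.2.6). For a radius $\delta\ge0$ and $p\in\Delta(S_+)$, define
$$\rho_S(p)=\min\{\boldsymbol r^\top q:\ q\in\Delta(S_+),\ D(q,p)\le\delta\}\in[0,1].$$
The robust revenue of $S$ is $R_D^\delta(S|\boldsymbol v)=\rho_S\big(p(\cdot|S,\boldsymbol v)\big)$.

### 2.2. Contextual MNL and Data-Driven DRAO

The true attractions are $v_i=\exp(\boldsymbol x_i^\top\boldsymbol\theta^\star)$, with fixed target features $\boldsymbol x_i\in\mathbb R^d$, $\boldsymbol x_0=\boldsymbol 0$, and an unknown $\boldsymbol\theta^\star$.

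**Assumption 2.1** (Boundedness). We have $\max_i\|\boldsymbol x_i\|\le1$ and $\|\boldsymbol\theta^\star\|\le W$, where $W>0$ is known.

In historical round $t\le T$, the assortment $S_t$ is shown with features $\boldsymbol X_t=(\boldsymbol x_{tj})_j$, where $\boldsymbol x_{t0}=\boldsymbol 0$. The choice $c_t\in(S_t)_+$ has law $p_t(\cdot|\boldsymbol\theta^\star)$, where $p_t(j|\boldsymbol\theta)\propto\exp(\boldsymbol x_{tj}^\top\boldsymbol\theta)$. All probabilities below are conditional on the design $\{\boldsymbol X_t,S_t\}_{t\le T}$.

Let $S_D^\star$ be any maximizer of $R_D^\delta(\cdot|\boldsymbol v)$ over $\mathcal S_K$. The performance measure is
$$\mathrm{SubOpt}_D^\delta(S|\boldsymbol\theta^\star)=R_D^\delta(S_D^\star|\boldsymbol v)-R_D^\delta(S|\boldsymbol v).$$

## 3. Data-Driven DRAO with Contextual MNL

### 3.1. Pessimistic Choice Model

Fix $\lambda>0$ and $\zeta\in(0,1)$, and abbreviate $L=\log(N/\zeta)$ and $B=\sqrt\lambda W$. Let $\hat{\boldsymbol\theta}$ maximize
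$$\ell(\boldsymbol\theta)=\sum_{t\le T}\log p_t(c_t|\boldsymbol\theta)-\frac\lambda2\|\boldsymbol\theta\|^2 .$$
The information matrix and the confidence widths are
$$\boldsymbol H=-\nabla^2\ell(\boldsymbol\theta^\star)=\lambda\boldsymbol I+\sum_{t\le T}\mathrm{Cov}(\boldsymbol x_{tc_t}),\qquad \xi_i=16\|\boldsymbol x_i\|_{\boldsymbol H^{-1}}(\sqrt L+B).\tag{1}$$
The next two hypotheses are Assumptions 4.1 and 4.2 of Zhang et al. (2026).

**Assumption 3.1** (Independence). Given the design, $c_1,\dots,c_T$ are independent.

**Assumption 3.2** (Burn-in Condition). For all $t\le T$ and $j\in S_t$,
$$\|\boldsymbol x_{tj}\|_{\boldsymbol H^{-1}}\le\min\Big\{\frac1{144\sqrt{dL}},\frac1{24B}\Big\}.$$

The following is the bound of Han et al. (2025a), in the form in which Zhang et al. (2026) apply it. It is proved in Appendix B.

**Theorem 3.3** (Confidence Bound). *If Assumptions 2.1, 3.1 and 3.2 hold, then the event*
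$$|\boldsymbol x_i^\top(\hat{\boldsymbol\theta}-\boldsymbol\theta^\star)|\le\xi_i\quad\text{for all }i\in[N]\tag{2}$$
*has probability at least $1-\zeta$.*

**Data-Driven Robust Assortment Selection.** The learner computes
$$v_i^{\rm LCB}=\exp(\boldsymbol x_i^\top\hat{\boldsymbol\theta}-\xi_i),\qquad \hat S_D\in\operatorname*{argmax}_{S\in\mathcal S_K}R_D^\delta(S|\boldsymbol v^{\rm LCB}).\tag{3}$$
Note that $\xi_0=0$ and $v_0^{\rm LCB}=1$. This is the rule analyzed in Appendix C of Zhang et al. (2026). Remark 3.6 addresses their convention for items that were never offered.

### 3.2. Sub-optimality Gap Guarantees

Define the probability-weighted width
$$A_D=2\sum_{i\in S_D^\star}p(i|S_D^\star,\boldsymbol v)\,\xi_i=32(\sqrt L+B)\sum_{i\in S_D^\star}p(i|S_D^\star,\boldsymbol v)\|\boldsymbol x_i\|_{\boldsymbol H^{-1}}.\tag{4}$$

**Theorem 3.4** (Sub-optimality). *Let Assumptions 2.1, 3.1 and 3.2 hold. On the event (2), and hence with probability at least $1-\zeta$, every $f$-divergence $D$, radius $\delta\ge0$ and maximizer $\hat S_D$ in (3) satisfy*
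$$\mathrm{SubOpt}_D^\delta(\hat S_D|\boldsymbol\theta^\star)\le1-e^{-A_D}.$$
*On the same event, for every $\delta>0$,*
$$\mathrm{SubOpt}_{\rm KL}^\delta(\hat S_{\rm KL}|\boldsymbol\theta^\star)\le\frac{A_{\rm KL}}{A_{\rm KL}+\delta}.$$

**Corollary 3.5** (Theorems 4.5–4.7 of Zhang et al., 2026). *Under the same assumptions and for $\delta>0$, all bounds in Table 1 hold with probability at least $1-\zeta$.*

*Proof.* The right column follows from $1-e^{-A}\le\min\{A,1\}$ and $A/(A+\delta)\le A/\delta$. It implies the middle column because $1/\log(3/2)>1$, $\min\{A,1\}\le\sqrt A$, and $\frac{1+\delta}{\sqrt{1+\delta}-1}>1$. $\square$

**Proof Sketch.** Since $\hat S_D$ maximizes the pessimistic objective,
$$\mathrm{SubOpt}_D^\delta(\hat S_D|\boldsymbol\theta^\star)\le\underbrace{R_D^\delta(S_D^\star|\boldsymbol v)-R_D^\delta(S_D^\star|\boldsymbol v^{\rm LCB})}_{\rm(I)}+\underbrace{R_D^\delta(\hat S_D|\boldsymbol v^{\rm LCB})-R_D^\delta(\hat S_D|\boldsymbol v)}_{\rm(II)}.\tag{5}$$
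On $S_D^\star$, the true choice distribution is a mixture that gives weight at least $e^{-A_D}$ to the pessimistic one. On $\hat S_D$, the pessimistic distribution is a mixture of the true one and the pessimistic distributions of smaller assortments. Convexity of $\rho_S$ turns these facts into ${\rm(I)}\le1-e^{-A_D}$ and ${\rm(II)}\le0$. Appendix A gives the details.

**Prefactor Scaling in $\delta$.** The first bound in Theorem 3.4 depends on $D$ and $\delta$ only through $S_D^\star$. In particular, $\chi^2$ ambiguity admits the same rate as TV, and its prefactor need not blow up as $\delta\to0$.

*Remark* 3.6 (Items Never Offered). Equation (12) of Zhang et al. (2026) resets $v_i^{\rm LCB}$ to zero outside $O=\bigcup_tS_t$, whereas their proofs use (3) for every item. The two rules agree when $O=[N]$.

Our proof also covers the reset rule, provided that items outside $O$ are left out of $\hat S_D$. Leaving them out does not lower the pessimistic objective. Theorem 3.4 then holds unchanged if $S_D^\star\subseteq O$. In general, (6) and ${\rm(II)}\le0$ in Appendix A give, on the event (2),
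$$\mathrm{SubOpt}_D^\delta(\hat S_D|\boldsymbol\theta^\star)\le A_D+\sum_{i\in S_D^\star\setminus O}p(i|S_D^\star,\boldsymbol v).$$

The extra term cannot be dropped for that rule. Take $N=2$, $K=d=1$, all item features equal to $1$, $\theta^\star=0$, $(r_1,r_2)=(1/2,1)$, $\delta=1/4$ and $S_t=\{1\}$ for all $t$. For each of the three divergences, $\{1\}$ has positive robust revenue and $\{2\}$ has twice as much. As $T\to\infty$, we have $H=\lambda+T/4$, so all widths vanish. Yet the reset rule selects $\{1\}$ with probability tending to one. The original theorems therefore require either rule (3) or a coverage condition.

# A. Proof of Sub-Optimality Gap

**Lemma A.1.** *The function $\rho_S$ is convex on $\Delta(S_+)$.*

*Proof.* Let $q_k$ attain $\rho_S(p_k)$, and let $\alpha_k\ge0$ sum to one. Joint convexity gives $D(\sum_k\alpha_kq_k,\sum_k\alpha_kp_k)\le\delta$. Hence $\rho_S(\sum_k\alpha_kp_k)\le\sum_k\alpha_k\boldsymbol r^\top q_k=\sum_k\alpha_k\rho_S(p_k)$. $\square$

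***Proof of Theorem 3.4.*** Write $\boldsymbol w=\boldsymbol v^{\rm LCB}$. On the event (2), we have $e^{-2\xi_i}v_i\le w_i\le v_i$ for all $i$. For the assortment $S$ under discussion, put $p=p(\cdot|S,\boldsymbol v)$ and $\hat p=p(\cdot|S,\boldsymbol w)$.

**Bounding Term (I).** Take $S=S_D^\star$ and $m=\|\boldsymbol w_S\|_1/\|\boldsymbol v_S\|_1\in(0,1]$. Since $\boldsymbol w\le\boldsymbol v$, we have $m\hat p\le p$. Thus $p=m\hat p+(1-m)\mu$ for some $\mu\in\Delta(S_+)$. Lemma A.1 and $0\le\rho_S\le1$ give
$${\rm(I)}=\rho_S(p)-\rho_S(\hat p)\le1-m=\sum_{i\in S}p(i)\Big(1-\frac{w_i}{v_i}\Big).\tag{6}$$

For KL with $\delta>0$, let $q$ attain $\rho_S(\hat p)$, and put $\eta=\log(1/m)$ and $s=\eta/(\eta+\delta)$. From $p\ge m\hat p$ we get $D_{\rm KL}(q,p)\le\delta+\eta$. By convexity, $D_{\rm KL}((1-s)q+sp,\,p)\le(1-s)(\delta+\eta)=\delta$. The revenue of $(1-s)q+sp$ exceeds that of $q$ by at most $s$, so
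$${\rm(I)}\le\frac{\eta}{\eta+\delta}.\tag{7}$$

**Bounding Term (II).** Take $S=\hat S_D$. For $j\in S$, put $\gamma_j=v_j/w_j-1\ge0$ and $\hat p_j=p(\cdot|S\setminus\{j\},\boldsymbol w)$. Comparing coordinates shows that
$$\Big(1+\sum_{j\in S}\gamma_j\Big)\boldsymbol w_S=\boldsymbol v_S+\sum_{j\in S}\gamma_j\,\boldsymbol w_{S\setminus\{j\}}.$$
Dividing by the total mass gives a convex combination $\hat p=\alpha p+\sum_j\alpha_j\hat p_j$ with $\alpha>0$. Moreover,
$$\rho_S(\hat p_j)\le\rho_{S\setminus\{j\}}(\hat p_j)\le\rho_S(\hat p).$$
The first inequality holds because $\rho_S$ minimizes over a larger set, and the second because $S$ is optimal for $\boldsymbol w$. Lemma A.1 now yields
$$\rho_S(\hat p)\le\alpha\rho_S(p)+(1-\alpha)\rho_S(\hat p).$$
Hence ${\rm(II)}=\rho_S(\hat p)-\rho_S(p)\le0$.

**Final Bound.** Return to $S=S_D^\star$. Jensen's inequality gives
$$m=\sum_{i\in S_+}p(i)\frac{w_i}{v_i}\ge\sum_{i\in S_+}p(i)e^{-2\xi_i}\ge e^{-A_D}.$$
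So $1-m\le1-e^{-A_D}$, and in the KL case $\eta\le A_{\rm KL}$. Substituting (6) and (7) into (5) proves both claims. $\square$

# B. Proof of the Confidence Bound

***Proof of Theorem 3.3.*** Put $\kappa=\min\{1/(72\sqrt{dL}),\,1/(12B)\}$ and
$$Y_t=\boldsymbol H^{-1/2}(\boldsymbol x_{tc_t}-\mathbb E\boldsymbol x_{tc_t}),\qquad Z=\sum_tY_t,\qquad b=\lambda\boldsymbol H^{-1/2}\boldsymbol\theta^\star,\qquad g=Z-b.$$
The $Y_t$ are independent and centered. By (1) and Assumptions 2.1 and 3.2,
$$\|Y_t\|\le\kappa,\qquad\sum_t\mathbb EY_tY_t^\top=\boldsymbol I-\lambda\boldsymbol H^{-1}\preceq\boldsymbol I,\qquad\|b\|\le B.$$

Define two deterministic functions of $h\in\mathbb R^d$:
$$\psi_t(h)=\log\mathbb Ee^{h^\top Y_t},\qquad|h|_4=\Big(\sum_t\mathbb E(h^\top Y_t)^4\Big)^{1/4}.$$
A random vector substituted for $h$ is held fixed inside such expectations. The function $|\cdot|_4$ is a seminorm satisfying $|h|_4^2\le\kappa\|h\|^2$.

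Up to an additive constant, $-\ell(\boldsymbol\theta^\star+\boldsymbol H^{-1/2}h)$ equals the convex function
$$F(h)=\sum_t\psi_t(h)+\frac\lambda2h^\top\boldsymbol H^{-1}h-g^\top h.$$
It has $\nabla F(0)=-g$ and $\nabla^2F(0)=\boldsymbol I$, and its minimizer is $\hat h=\boldsymbol H^{1/2}(\hat{\boldsymbol\theta}-\boldsymbol\theta^\star)$. Let $a_i$ be the unit vector along $\boldsymbol H^{-1/2}\boldsymbol x_i$, chosen arbitrarily if $\boldsymbol x_i=\boldsymbol 0$. It suffices to show $|a_i^\top\hat h|\le16(\sqrt L+B)$ for all $i$.

**Step 1: Concentration of the Score.** Let $k=8L$. Then $k\ge4$ because $L\ge\log2$, and $\kappa\sqrt k\le1$. For a unit vector $a$, independence and the inequality $e^x\le1+x+x^2$ on $[-1,1]$ give $\mathbb Ee^{\pm\sqrt k\,a^\top Z}\le e^k$. Since $x^k\le k^{k/2}e^{\sqrt kx-k}$ for $x\ge0$, it follows that
$$\mathbb E|a^\top Z|^k\le2k^{k/2}.$$
For any fixed probability measure $\nu$ on unit vectors, Markov's inequality therefore gives
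$$\Big(\int|a^\top Z|^k\,d\nu(a)\Big)^{1/k}\le5\sqrt L\tag{8}$$
except with probability $2(8/25)^{4L}\le2e^{-4L}$. When (8) holds, it also holds with exponent $2$ or $4$ in place of $k$.

We apply (8) to the following $N+2$ measures:

- the point masses at $a_1,\dots,a_N$;
- the uniform measure on the $d$ coordinate vectors;
- the measure that, for each $t$ and each nonzero value $y$ of $Y_t$, puts mass $\mathbb P(Y_t=y)\|y\|^4/\tau$ at $y/\|y\|$, where $\tau=\sum_t\mathbb E\|Y_t\|^4\le\kappa^2d$.

If $\tau=0$, then $|\cdot|_4\equiv0$ and the last measure is not needed. The total failure probability is at most $2(N+2)(\zeta/N)^4\le\zeta$. Outside the failure event,
$$\max_i|a_i^\top Z|\le5\sqrt L,\qquad\|Z\|\le5\sqrt{dL},\qquad|Z|_4^2\le25L\kappa\sqrt d.$$
We assume these inequalities from now on. By the definition of $\kappa$, they imply
$$\kappa\|g\|\le\frac5{72}+\frac1{12}<\frac16,\qquad|g|_4^2\le2|Z|_4^2+2\kappa B^2\le\sqrt L+B.\tag{9}$$

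**Step 2: Localization.** Let $\mathcal B=\{h:\|h\|\le1/(3\kappa)\}$. Write $\mathbb E_h$ for expectation under the law of $Y_t$ tilted by the density $e^{h^\top Y_t-\psi_t(h)}$. For $h\in\mathcal B$, this density lies in $[e^{-2/3},e^{2/3}]\subset[1/2,2]$. Thus, for every $u\in\mathbb R^d$,
$$u^\top\nabla^2\psi_t(h)u=\min_{z\in\mathbb R}\mathbb E_h(u^\top Y_t-z)^2\ge\tfrac12\mathbb E(u^\top Y_t)^2,$$
and so $\nabla^2F\succeq\boldsymbol I/2$ on $\mathcal B$.

On the boundary of $\mathcal B$, (9) gives $h^\top\nabla F(h)\ge\|h\|^2/2-\|g\|\|h\|>0$. Since $F$ is convex, its minimizer $\hat h$ lies in $\mathcal B$. By (9), so does $g$. Strong convexity on $\mathcal B$ then gives
$$\|\hat h-g\|\le2\|\nabla F(g)\|.\tag{10}$$

**Step 3: The Newton Residual.** For a unit vector $u$, let $\phi(s)=u^\top\nabla F(sg)$. Since $\phi(0)+\phi'(0)=0$, Taylor's theorem gives $\phi(1)=\phi''(s)/2$ for some $s\in(0,1)$. Put $\tilde Y_t=Y_t-\mathbb E_{sg}Y_t$. The third derivatives of $\psi_t$ are the third central moments of the tilted law, so Cauchy–Schwarz yields
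$$\phi''(s)=\sum_t\mathbb E_{sg}\big[(u^\top\tilde Y_t)(g^\top\tilde Y_t)^2\big]\le\Big(\sum_t\mathbb E_{sg}(u^\top\tilde Y_t)^2\Big)^{1/2}\Big(\sum_t\mathbb E_{sg}(g^\top\tilde Y_t)^4\Big)^{1/2}.$$
Centering does not increase a second moment, and it increases a fourth moment by a factor of at most $16$. The tilted density is at most $2$, so the two sums are at most $2$ and $32|g|_4^4$. Hence $\phi(1)\le4|g|_4^2$ for every unit $u$, which means $\|\nabla F(g)\|\le4|g|_4^2$.

**Final Bound.** Combining this with (9) and (10), for every $i\in[N]$,
$$|a_i^\top\hat h|\le|a_i^\top Z|+\|b\|+\|\hat h-g\|\le5\sqrt L+B+8(\sqrt L+B)\le16(\sqrt L+B).\qquad\square$$
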